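# Touching state constraints in elliptic optimal control: the exact constraint qualification and the minimization of an $L^\infty$-functional

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear elliptic optimal control problems in dimension $N\le3$ with unconstrained distributed controls and two-sided state constraints. The bounds may touch inside the domain, so that there is no Slater point. For continuous bounds of class $W^{2,p}$ near the touching set, $2\le p\le\infty$, we prove that measure valued Lagrange multipliers exist for every desired control in $L^p$ if and only if the reciprocal of the gap between the bounds belongs to $L^{p/(p-2)}$. The same condition decides whether, for all these desired controls, the minimizer of an $L^\infty$-functional with an infeasible target is independent of the Tikhonov parameter $\kappa$ once $\kappa$ is small. For $C^2$ data with nondegenerate interior touching points this always holds in three dimensions. In two dimensions, for the operator $-\Delta+a_0$, it fails on an open set of such data. There the excess tracking error is $\exp(-(\gamma+o(1))/\kappa)$ with an explicit constant $\gamma$.

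**AMS MSC 2020:** 49K20, 90C46, 35J86

**Keywords:** optimal control, state constraints, constraint qualification, $L^\infty$-functional, exact regularization

## 1 Introduction

This work determines when two-sided pointwise state constraints admit Lagrange multipliers in the space of measures, and draws the consequences for optimal control with an $L^\infty$-functional.

Since the work of Casas [3], such multipliers have been obtained from a Slater point. For an unconstrained distributed control, a Slater point exists precisely if the two bounds are separated. Once they touch, the usual theory provides no optimality system.

An $L^\infty$-functional produces touching bounds even from separated ones. Grund and Rösch [9] replace this functional by a scalar $d$ and a tube of radius $d$ around the target; see also [5]. Prüfert and Schiela [13] add state constraints and solve the resulting problem by barrier methods. If the target violates the constraints, then $d$ cannot fall below some $d_0>0$. From their experiments they conclude that the optimal control is then independent of the Tikhonov parameter $\kappa$. In convex programming, exactness of a regularization is tied to the existence of multipliers for the limit problem (Friedlander and Tseng [7]). But the tube of radius $d_0$ touches the state constraints, so this limit problem never has a Slater point.

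We settle both questions for $N\le3$ and continuous bounds that touch only in the interior and belong to $W^{2,p}$ near the touching set. Let $g$ be the upper bound minus the lower bound. Multipliers exist for all desired controls in $L^p$ if and only if

$$1/g\in L^{p/(p-2)}(\Omega)$$

(Theorem 4.2). For $p=2$ this is Slater's condition, and for $p=\infty$ it reads $\int_\Omega dx/g<\infty$. It is strictly weaker than Slater's condition exactly when $N=3$ and $p>3$. The same criterion governs the independence of $\kappa$ (Theorem 4.4).

For $C^2$ data with a nondegenerate touching point, the plane is the borderline case. There we obtain a sharp law for the operator $-\Delta+a_0$ (Theorem 5.7). If $\lambda_1\ge\lambda_2$ are the eigenvalues of $D^2g$ at the touching point, the optimal radius satisfies

$$d_\kappa-d_0\le\exp\Big(-\frac{\vartheta+o(1)}{(\lambda_1+\lambda_2)\,\kappa}\Big),\qquad \frac{\sin\vartheta}{\vartheta}=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2},\quad 0<\vartheta\le\pi ,$$

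with equality on a nonempty open set of data. So the observation of [13] is false in general in the plane, but only by an exponentially small amount.

Sufficient substitutes for the classical setting have been studied before, for example other interiority conditions [1], finite codimensionality [11], and discontinuous states [14]. We know of no earlier condition on touching bounds that is both necessary and sufficient. Closest to our estimates are the following works.

- Casas, Mateos and Vexler [4] prove that the adjoint state is bounded if the bounds are smooth and separated. We need local $L^p$ estimates that are uniform in the gap, and derive them from Kato's inequality [10].
- Caffarelli, Friedman and Torelli [2] prove $C^{1,1}$ regularity for the biharmonic two-obstacle problem for $N=2,3$, and show that $C^2$ regularity can fail. The profiles classified in Lemma 5.1 describe failures of this kind.
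- Lemma 5.2 adapts the planar monotonicity formula that Dipierro, Karakhanyan and Valdinoci [6] found for another fourth order free boundary problem, in the spirit of Weiss [15].

Section 2 introduces the problems. Section 3 contains the estimates for separated bounds, Section 4 the constraint qualification, and Section 5 the planar case.

## 2 Problem setting

Let $\Omega\subset\mathbb R^N$, $N\le3$, be a bounded Lipschitz domain with boundary $\Gamma$, and let

$$a(y,v)=\int_\Omega\sum_{ij}a_{ij}\,\partial_iv\,\partial_jy+a_0yv\,dx+\int_\Gamma\alpha yv\,ds .$$

The matrix $(a_{ij})$ is symmetric, Lipschitz continuous and uniformly elliptic. The functions $a_0,\alpha\ge0$ are bounded and not both zero. We write $y=Su$ if $a(y,v)=\int uv$ for all $v\in H^1(\Omega)$, and put $D=S(L^2(\Omega))$ and $A=S^{-1}$. On subsets of $\Omega$, the letter $A$ also denotes the differential expression. The $L^2(\Omega)$-norm of a function and the total variation of a measure are both written $\|\cdot\|$.

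We use the following known facts. The operator $S$ preserves order and maps $L^2(\Omega)$ boundedly into a Hölder space on $\overline\Omega$, and $S(L^\infty(\Omega))$ is dense in $C(\overline\Omega)$ [12]. For $u\in L^p$, $2\le p<\infty$, we have $Su\in W^{2,p}_{loc}(\Omega)$, and solutions of $Ay=0$ are locally bounded by their $L^2$-norm [8].

Let $M$ be the Hardy–Littlewood maximal operator. Then $\mathcal MF=(M|F|^{7/4})^{4/7}$ is bounded on $L^p$ for $2\le p\le\infty$. If $B_{4r}(x)\Subset\Omega$, $0\le s\in H^2(B_{4r}(x))$ and $|As|\le F$ on this ball, Harnack's inequality [8, Theorems 8.17 and 8.18] gives

$$\max_{\overline B_r(x)}s\le C\Big(\min_{\overline B_r(x)}s+r^2\inf_{B_r(x)}\mathcal MF\Big).\tag{1}$$

For a finite measure $m$ on $\overline\Omega$, we define $Sm\in L^2(\Omega)$ by $\int Sm\,Av=\int v\,dm$ for all $v\in D$. This is the adjoint of a compact operator. It therefore turns weak* convergent sequences into strongly convergent ones.

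**The state constrained problem.** Given $u_d\in L^2(\Omega)$ and $\psi_a\le\psi_b$ in $C(\overline\Omega)$, consider

$$\min\ \tfrac12\|u-u_d\|^2\quad\text{subject to}\quad y=Su,\quad\psi_a\le y\le\psi_b .\tag{Q}$$

*Multipliers* for its solution are finite measures $m_a,m_b\ge0$ on $\overline\Omega$ with

$$u-u_d=S(m_a-m_b),\qquad \operatorname{supp}m_a\subset\{y=\psi_a\},\qquad\operatorname{supp}m_b\subset\{y=\psi_b\}.\tag{2}$$

We put $m=m_a-m_b$, $g=\psi_b-\psi_a$ and $Z=\{g=0\}$, with $1/g=\infty$ on $Z$. If $Z=\emptyset$, density of $D$ yields a Slater point, and multipliers exist by the standard multiplier rule [3]. They are then unique, and $|m|=m_a+m_b$.

From now on $2\le p\le\infty$, $p'=p/(p-1)$ and $\sigma=p/(p-2)$. Thus $\sigma=\infty$ for $p=2$, and $p'=\sigma=1$ for $p=\infty$.

**Definition 2.1.** The pair $(\psi_a,\psi_b)$ is *$p$-regular* if $Z\subset\Omega$ and both functions belong to $W^{2,p}$ in a neighbourhood of $Z$.

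**Lemma 2.2.** *For a $p$-regular pair there is $\hat y\in D$ with $A\hat y\in L^p$ and $|\hat y-\bar\psi|\le g/4$, where $\bar\psi=(\psi_a+\psi_b)/2$. Moreover, $\hat y=\bar\psi$ near $Z$.*

*Proof.* Take a cutoff $0\le\zeta\le1$ that equals $1$ near $Z$ and is supported where the bounds are in $W^{2,p}$. Choose $\tilde y\in S(L^\infty)$ with $|\tilde y-\bar\psi|\le g/4$ on $\operatorname{supp}(1-\zeta)$. Then $\hat y=\zeta\bar\psi+(1-\zeta)\tilde y$ has the stated properties. □

Hence (Q) has a unique solution. If the bounds are relaxed by amounts that tend to zero uniformly, the corresponding controls converge to this solution in $L^2$. Indeed, their weak limits are feasible, and their costs do not exceed the optimal one.

**The $L^\infty$-functional.** Let $y_a<y_b$ and $y_d$ be continuous on $\overline\Omega$, and let $\kappa>0$. The problem of [13], where $u_d=0$, is

$$\min\ \|y-y_d\|_{L^\infty}+\tfrac\kappa2\|u-u_d\|^2\quad\text{subject to}\quad y=Su,\quad y_a\le y\le y_b .\tag{P$_\kappa$}$$

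We assume that the target is infeasible:

$$d_0:=\max_{\overline\Omega}\max\{y_d-y_b,\ y_a-y_d\}>0 .$$

We also assume that this maximum is attained only in $\Omega$, and that $y_a,y_b,y_d$ belong to $W^{2,p}$ near the set of maximizers. For $\varepsilon\ge0$ put

$$\psi_a^\varepsilon=\max\{y_a,\ y_d-d_0-\varepsilon\},\qquad\psi_b^\varepsilon=\min\{y_b,\ y_d+d_0+\varepsilon\}.$$

In connection with (P$_\kappa$), the symbols $g$ and $Z$ refer to $\varepsilon=0$. The set $Z$ is then the set of maximizers. Near a point of $Z$ and for small $\varepsilon$, the bounds are either $(y_d-d_0-\varepsilon,\,y_b)$ or $(y_a,\,y_d+d_0+\varepsilon)$. So $(\psi_a^0,\psi_b^0)$ is $p$-regular, and the relaxed gap equals $g+\varepsilon$ near $Z$. For $\varepsilon>0$ the relaxed bounds are separated.

Let $(y^\varepsilon,u^\varepsilon)$ solve (Q) with these bounds, and let $m_a^\varepsilon,m_b^\varepsilon$ be its multipliers if $\varepsilon>0$. Let $(y_\kappa,u_\kappa)$ be the unique solution of (P$_\kappa$), and put

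$$d_\kappa=\|y_\kappa-y_d\|_{L^\infty},\qquad\varepsilon_\kappa=d_\kappa-d_0\ge0 .$$

Then $u_\kappa=u^{\varepsilon_\kappa}$, and comparison with $u^0$ gives $\varepsilon_\kappa\le\frac\kappa2\|u^0-u_d\|^2$. Hence $u_\kappa\to u^0$. We call the regularization *exact* if $u_\kappa$ is constant for small $\kappa$, that is, if $u_\kappa=u^0$ for small $\kappa$.

With the radius $d$ as an additional unknown, (P$_\kappa$) has a Slater point. The multiplier rule yields measures $m_{\underline d},m_{\overline d},m_{y_a},m_{y_b}\ge0$ such that

$$\kappa(u_\kappa-u_d)=S(m_{\underline d}+m_{y_a}-m_{\overline d}-m_{y_b}),\qquad\|m_{\underline d}\|+\|m_{\overline d}\|=1 .\tag{3}$$

They are supported where $y_\kappa$ equals $y_d-d_\kappa$, $y_d+d_\kappa$, $y_a$ and $y_b$, respectively. In particular, $(m_{\underline d}+m_{y_a})/\kappa$ and $(m_{\overline d}+m_{y_b})/\kappa$ are multipliers for $u^{\varepsilon_\kappa}$.

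**Lemma 2.3** (cf. [7]). *The following are equivalent: the regularization is exact; $\varepsilon_\kappa=0$ for some $\kappa$; the solution $u^0$ has multipliers.*

*Proof.* The first statement implies the second, and the second implies the third by (3). Let $m_a,m_b$ be multipliers for $u^0$. If $y=Su$ is feasible for (P$_\kappa$) with $\|y-y_d\|_{L^\infty}=d_0+\varepsilon$, then

$$\tfrac12\|u-u_d\|^2-\tfrac12\|u^0-u_d\|^2\ge\int(y-y^0)\,dm\ge-\varepsilon(\|m_a\|+\|m_b\|).$$

So $u^0$ solves (P$_\kappa$) whenever $\kappa(\|m_a\|+\|m_b\|)\le1$. □

## 3 Estimates that are uniform in the gap

We begin with a form of Kato's inequality.

**Lemma 3.1.** *Let $w=S(\nu_1-\nu_2)$ with finite measures $\nu_1,\nu_2\ge0$. For $l\ge0$ and $0\le z\in D$,*

$$\int(w-l)_+\,Az\,dx\le\int z\,d\nu_1 .$$

*Proof.* By weak* approximation we may assume that $\nu_1,\nu_2$ are bounded functions. Let $\beta$ be smooth and convex, with $\beta(0)=0$ and $0\le\beta'\le1$. Since $\beta''\ge0$ and $\beta(w)\le w\beta'(w)$,

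$$\int\beta(w)Az=a(\beta(w),z)\le a(w,\beta'(w)z)\le\int z\nu_1 .$$

Now let $\beta$ tend to $(\cdot-l)_+$. □

**A covering.** Let $\rho$ be 1-Lipschitz and positive on a bounded set $E$. Choose a maximal family of disjoint balls $B_{\rho_i/10}(x_i)$ with $x_i\in E$ and $\rho_i=\rho(x_i)$. Then the balls $B_{\rho_i/4}(x_i)$ cover $E$. The balls $B_{\rho_i/2}(x_i)$ have bounded overlap, and $\rho$ is comparable to $\rho_i$ on them. We call this a *Whitney family* for $(E,\rho)$.

**Proposition 3.2.** *Let $V\Subset U\Subset\Omega$ be open and $u_d=0$. Let $\psi_a<\psi_b$ be continuous on $\overline\Omega$ and belong to $H^2(U)$. Assume, for some $K>0$:*

*(a) the function $f=|A\psi_a|+|A\psi_b|$ satisfies $\|f\|_{L^p(U)}\le K$;*

*(b) there is a feasible $\hat y\in D$ with $\|A\hat y\|\le K$ and $\psi_a+1/K\le\hat y\le\psi_b-1/K$ on $\overline\Omega\setminus V$.*

*Then the solution of (Q) satisfies*

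$$\|u\|+\|u\|_{L^p(V)}+|m|(\overline\Omega\setminus V)\le C,\tag{4}$$

$$\|m\|\le C\big(1+\|1/g\|_{L^\sigma(U)}\big).\tag{5}$$

*If $p=\infty$, then also*

$$|m|(B_r(x))\le Cr^{N-2}\quad\text{for }x\in V,\ \ r\le c\min\{1,\sqrt{g(x)}\}.\tag{6}$$

*The constants $c,C>0$ depend only on $\Omega,A,U,V,p$ and $K$.*

*Proof.* Put $s_a=y-\psi_a$ and $s_b=\psi_b-y$, and fix open sets $V\Subset U_0\Subset U_1\Subset U$.

*Step 1: the mass outside $V$.* Optimality gives $\|u\|\le K$. By (2),

$$K^{-1}|m|(\overline\Omega\setminus V)\le\int(\hat y-\psi_a)\,dm_a+\int(\psi_b-\hat y)\,dm_b=\int u\,(A\hat y-u)\le K^2 .$$

*Step 2: the $L^p$-norm of $u$.* We may assume $p>2$. Let $k=S(1_{\overline\Omega\setminus U_1}m_a)\ge0$. By Step 1, $k$ is bounded in $L^2$. Since $Ak=0$ in $U_1$, we have $k\le C$ on $U_0$. Put

$$w=u-k=S(1_{U_1}m_a-m_b).$$

Choose $\zeta\in C_c^\infty(U)$ with $0\le\zeta\le1$ and $\zeta=1$ near $\overline U_1$, and let $O=U\setminus\overline U_1$. The function $w+S(1_Om_b)$ dominates $w$, is bounded in $L^2$ by Step 1, and is annihilated by $A$ in $O$. Hence $w\le l_0$ on $\operatorname{supp}\nabla\zeta$, with a constant $0\le l_0\le C$.

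Apply Lemma 3.1 with $z=\zeta s_a$ and the level $l_0+l$, where $l\ge0$. The right hand side vanishes because $s_a=0$ on $\operatorname{supp}m_a$. On the left, the terms containing derivatives of $\zeta$ vanish by the choice of $l_0$. Since $As_a\ge w-f$, the function $v=(w-l_0)_+$ satisfies

$$\int\zeta\,(v-l)_+\,(v-f)\,dx\le0\qquad\text{for all }l\ge0.\tag{7}$$

If $p=\infty$, the choice $l=K$ gives $v\le K$ on $U_1$.

If $p<\infty$, put $\beta_L(v)=\int_0^L(v-l)_+l^{p-3}\,dl$. This function is increasing and grows at most linearly. Integrating (7) in $l$ gives

$$\int\zeta\beta_L(v)v\le\int\zeta\beta_L(v)f\le\tfrac12\int\zeta\beta_L(v)v+\int\zeta\beta_L(2f)f .$$

As $L\to\infty$, $\beta_L(v)$ increases to a constant multiple of $v^{p-1}$. Thus $\|v\|_{L^p(U_1)}\le2K$.

In both cases $u\le k+l_0+v$ bounds $u_+$ in $L^p(U_0)$. The bound for $u_-$ is symmetric. This proves (4), even with $U_0$ in place of $V$ in the $L^p$-norm.

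*Step 3: the mass inside $V$.* Fix $r_0>0$ with $5r_0<\operatorname{dist}(V,\partial U_0)$, and define

$$\rho(x)=\min\Big\{r_0,\ \max\big\{\operatorname{dist}(x,\{s_a=0\}),\ \operatorname{dist}(x,\{s_b=0\})\big\}\Big\}.$$

This function is 1-Lipschitz. It is positive because the two active sets are disjoint. For $x\in V$ and $r\le\rho(x)$, the measure $m=Au$ has one sign in $B_r(x)$. Testing with a cutoff gives

$$|m|(B_{r/2}(x))\le Cr^{-2}\int_{B_r(x)}|u| .\tag{8}$$

Let $V^*=V+B_{r_0}(0)$ and $F=(|u|+f)1_{U_0}$. If $x\in V^*$ and $\rho(x)<r_0$, then both $s_a$ and $s_b$ have a zero in $\overline B_{\rho(x)}(x)$. By (1), $g(x)=s_a(x)+s_b(x)\le C\rho(x)^2\mathcal MF(x)$. Therefore

$$\rho^{-2}\le C\,(1+\mathcal MF/g)\quad\text{on }V^*.\tag{9}$$

Sum (8), with $r=\rho_i/2$, over a Whitney family for $(V,\rho)$. Since $2/p+1/\sigma=1$, we obtain

$$|m|(V)\le C\int_{V^*}\frac{|u|}{\rho^2}\le C\big(1+\|F\|_{L^p}^2\,\|1/g\|_{L^\sigma(U)}\big).$$

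This proves (5). For $p=\infty$, (9) gives $\rho\ge c\min\{1,\sqrt g\}$, and (6) follows from (8). □

## 4 Optimality conditions without a Slater point

The next lemma locates the places where a state can pass from one bound to the other at a finite cost in $W^{2,p}$.

**Lemma 4.1.** *Let $(\psi_a,\psi_b)$ be $p$-regular with $Z\ne\emptyset$. Assume that $1/g\notin L^\sigma(\Omega)$ or that $N\le2p'$. Then every neighbourhood of $Z$ contains disjoint balls $B_i=B_{r_i}(x_i)$ such that*

$$\sum_ir_i^{N-2p'}=\infty,\qquad h:=\sum_ir_i^{-2}\big(\sup_{B_i}g\big)1_{B_i}\in L^p .\tag{10}$$

*Proof.* Let $\delta=\operatorname{dist}(\cdot,Z)$. Let $f=|Ag|$ in a neighbourhood of $Z$ where $g\in W^{2,p}$, and $f=0$ elsewhere.

*Case 1: $\int_{\Omega\setminus Z}\delta^{-2p'}=\infty$.* Take a Whitney family for $(\{0<\delta<\delta_0\},\delta)$ with $\delta_0$ small, and put $r_i=\delta(x_i)/10$. The covering property shows that the series in (10) diverges. Since $g$ has a zero in $\overline B_{10r_i}(x_i)$, (1) gives $h\le C\mathcal Mf\in L^p$.

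*Case 2: this integral is finite.* The functions $\min\{1,n\delta\}$ converge to the indicator function of $\Omega\setminus Z$. The $L^1$-norms of their gradients are at most $\int_{\{0<\delta<1/n\}}\delta^{-1}$, which tends to zero. So the indicator function is constant almost everywhere, and $|Z|=0$. For $x_0\in Z$ we have $\delta\le|x-x_0|$, which now forces $N>2p'$. Consequently $\sigma<\infty$ and $\int_{\Omega\setminus Z}g^{-\sigma}=\infty$.

Multiply $g$ by a function of $g$ that grows slowly enough as $g\to0$. This gives a continuous $\tilde g\ge0$ with zero set $Z$, such that $g/\tilde g\to0$ as $x\to Z$ and still $\int_{\Omega\setminus Z}\tilde g^{-\sigma}=\infty$. Define

$$\rho(x)=\min_{z\in\overline\Omega}\big(|x-z|+\tilde g(z)^{\sigma/(2p')}\big).$$

This function is 1-Lipschitz, vanishes exactly on $Z$, and satisfies $\rho^{-2p'}\ge\tilde g^{-\sigma}$. Take a Whitney family for $(\{0<\rho<\rho_0\},\rho)$ with $\rho_0$ small, and put $r_i=\rho_i/10$. Again the series in (10) diverges, and $r_i\to0$.

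The minimizer $z_i$ in the definition of $\rho(x_i)$ lies in $\overline B_{\rho_i}(x_i)$. It satisfies $g(z_i)\le b_i\rho_i^{2p'/\sigma}$ with numbers $b_i\to0$. Since $2p'/\sigma-2=-2/(p-1)$, (1) yields

$$h\le C\big(\mathcal Mf+b_i\,r_i^{-2/(p-1)}\big)\quad\text{on }B_i .$$

For $p=\infty$ this proves (10).

For $p<\infty$ it remains to arrange $\sum b_i^pr_i^{N-2p'}<\infty$. The numbers $r_i^{N-2p'}$ tend to zero and have infinite sum. We can therefore select disjoint finite blocks of indices such that their sum over each block lies in $[1,2]$, and $b_i^p\le2^{-k}$ on the $k$-th block. Keep only these balls. □

**Theorem 4.2** (Exact constraint qualification). *Let $N\le3$ and $2\le p\le\infty$, and let $(\psi_a,\psi_b)$ be $p$-regular. The following are equivalent:*

*(i) $1/g\in L^{p/(p-2)}(\Omega)$;*

*(ii) for every $u_d\in L^p(\Omega)$, the solution of (Q) has multipliers.*

*If $N\le2$, or if $N=3$ and $p\le3$, both are equivalent to $g>0$ on $\overline\Omega$.*

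*Proof.* Assume (i). Subtracting $Su_d$ from the state and the bounds, we may take $u_d=0$. This preserves $g$, and the new bounds are in $H^2$ with $A\psi_a,A\psi_b\in L^p$ near $Z$.

For $0<\varepsilon\le1$, the pairs $(\psi_a-\varepsilon,\psi_b)$ satisfy the hypotheses of Proposition 3.2 with fixed $U,V,K$, by Lemma 2.2. By (5), their multipliers are bounded. Along a subsequence $\varepsilon\to0$ the multipliers converge weakly*. The controls converge in $L^2$ and the states uniformly. Hence (2) passes to the limit, which proves (ii).

Now assume the hypotheses of Lemma 4.1. We construct $u_d\in L^p$ for which there are no multipliers. This proves that (ii) implies (i). It also proves the last assertion, whose assumption is $N\le2p'$.

*The state.* Take $\hat y$ from Lemma 2.2. Take the balls of Lemma 4.1 in a neighbourhood of $Z$ on which $\hat y=\bar\psi$ and $g\in W^{2,p}$. Choose $\chi\in C_c^\infty(B_1(0))$ with $|\chi|\le1$, $\chi=-1$ for $|x|\le1/3$, and $\chi=1$ for $1/2\le|x|\le5/6$. Put

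$$y=\hat y+\tfrac12\,g\sum_i\chi_i,\qquad\chi_i(x)=\chi\big((x-x_i)/r_i\big).$$

The interpolation inequality on $B_i$ gives

$$\|g\chi_i\|_{W^{2,p}}\le C\big(\|D^2g\|_{L^p(B_i)}+\|h\|_{L^p(B_i)}\big).$$

So the series converges in $H^2$ to a compactly supported function in $W^{2,p}$. Thus $y\in D$ is feasible, and $u=Ay\in L^p$. Moreover, $y=\psi_a$ for $|x-x_i|\le r_i/3$, and $y=\psi_b$ for $r_i/2\le|x-x_i|\le5r_i/6$.

*The objective.* Let $\pi_i\in H^1$ equal $1$ for $|x-x_i|\le r_i/4$, vanish for $|x-x_i|\ge2r_i/3$, and solve $A\pi_i=0$ in between. This is a capacitary potential. Hence $0\le\pi_i\le1$ and $\pi_i=S(\nu_i^a-\nu_i^b)$, where $\nu_i^a\ge0$ is supported in the inner closed ball and $\nu_i^b\ge0$ on the outer sphere. By Poincaré's inequality,

$$\|\nu_i^a\|=a(\pi_i,\pi_i)\ge c\,r_i^{N-2}.$$

By (10), the sequence $(r_i^{-2})$ is not in $\ell^{p'}$ with respect to the weights $r_i^N$. By duality there are $P_i\ge0$ with

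$$P:=\sum_iP_i\pi_i\in L^p,\qquad\sum_iP_ir_i^{N-2}=\infty .$$

Set $u_d=u-P$. Every feasible $v\in D$ satisfies

$$\int(u-u_d)(Av-u)=\sum_iP_i\int(v-y)\,d(\nu_i^a-\nu_i^b)\ge0 .$$

Hence $u$ solves (Q). If there were multipliers, $m=AP$ would be a finite measure. But $|m|(B_i)\ge cP_ir_i^{N-2}$, and these numbers have infinite sum. □

**Remark 4.3.** For $N=3$ and $p>3$, condition (i) does allow the bounds to touch. An example is $g=|x-x_0|^\beta$ near $x_0$ with $2-3/p<\beta<3-6/p$. The implication from (i) to (ii) also covers the usual functional $\frac12\|y-y_d\|^2+\frac\kappa2\|u\|^2$ with $y_d\in L^2$. Its minimizer solves (Q) with the bounded function $u_d=S(y_d-y)/\kappa$.

**Theorem 4.4** (Independence of the Tikhonov parameter). *Under the assumptions of Section 2 on $y_a,y_b,y_d$, the regularization in (P$_\kappa$) is exact for every $u_d\in L^p(\Omega)$ if and only if $1/g\in L^{p/(p-2)}(\Omega)$. For each $u_d\in L^p(\Omega)$ there is $c>0$ such that, for small $\kappa$,*

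$$\varepsilon_\kappa=0\qquad\text{or}\qquad\|1/(g+\varepsilon_\kappa)\|_{L^\sigma(\Omega)}\ge c/\kappa .\tag{11}$$

*In particular, let $u_d$ be bounded, let $Z$ be finite, and let the data be $C^2$ near $Z$ with $D^2g$ positive definite on $Z$. Then, for small $\kappa$,*

$$\varepsilon_\kappa\le C\kappa^2\ \ (N=1),\qquad\varepsilon_\kappa\le e^{-c/\kappa}\ \ (N=2),\qquad\varepsilon_\kappa=0\ \ (N=3).$$

*Proof.* The equivalence follows from Lemma 2.3 and Theorem 4.2. If $\varepsilon=\varepsilon_\kappa>0$, then (3) gives $\|m^\varepsilon\|\ge1/\kappa$. After subtracting $Su_d$, Proposition 3.2 applies uniformly to the pairs $(\psi_a^\varepsilon,\psi_b^\varepsilon)$ with small $\varepsilon$. So (5) gives (11). In the last case we take $p=\infty$. The integral of $1/(g+\varepsilon)$ is $O(\varepsilon^{-1/2})$, $O(|\log\varepsilon|)$ and $O(1)$ for $N=1,2,3$, respectively. □

## 5 The planar case

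In this section $N=2$, $u_d=0$, and $A=-\Delta+a_0$ with a constant $a_0\ge0$. Let $\mathcal D$ be the set of triples $(y_a,y_b,y_d)\in C^2(\overline\Omega)^3$ with the following properties:

- $y_a<y_b$;
- $y_d-y_b$ attains its maximum $d_0>0$ at a single point $x_0$, which lies in $\Omega$;
- $G=D^2(y_b-y_d)(x_0)$ is positive definite;
- $y_a-y_d<d_0$ on $\overline\Omega$.

This set is open. Let $\lambda_1\ge\lambda_2>0$ be the eigenvalues of $G$. Define $\vartheta\in(0,\pi]$ and $\gamma$ by

$$\frac{\sin\vartheta}{\vartheta}=\frac{\lambda_1-\lambda_2}{\lambda_1+\lambda_2},\qquad\gamma=\frac{\vartheta}{\lambda_1+\lambda_2}.\tag{12}$$

### 5.1 A model problem

After subtraction of a quadratic polynomial and magnification at $x_0$, the bounds become $\pm q$ with $q(x)=\frac14x^\top Gx$. Write $x=e^te_\theta$ with $e_\theta=(\cos\theta,\sin\theta)$, and put $q(\theta)=q(e_\theta)$. For $w(x)=e^{2t}\phi(t,\theta)$ we have $\Delta^2w\,dx=\mathcal L\phi\,dt\,d\theta$, where

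$$\mathcal L=(\partial_t^2+\partial_\theta^2)(\partial_t^2+\partial_\theta^2+4\partial_t+4).$$

A *model solution* is a function $\phi\in C^1\cap H^2_{loc}$ on $\mathbb R\times S^1$ with $|\phi|\le q$ and $\mathcal L\phi=m_a-m_b$. Here $m_a,m_b\ge0$ are locally finite measures supported in $\{\phi=-q\}$ and $\{\phi=q\}$. We first classify the solutions that do not depend on $t$.

**Lemma 5.1.** *Let $\phi\in C^1(S^1)$ satisfy $|\phi|\le q$ and $\phi''''+4\phi''=\nu_a-\nu_b$, where $\nu_a,\nu_b\ge0$ are supported in $C_a=\{\phi=-q\}$ and $C_b=\{\phi=q\}$. Put $\mu=\|\nu_a\|$ and $W=\int(\phi''^2-4\phi'^2)\,d\theta$. Then $(\mu,W)$ is one of the pairs*

$$(0,0),\qquad\Big(\frac{4\lambda_2}\pi,\,-\frac{2\lambda_2^2}\pi\Big),\qquad\Big(\frac2\gamma,\,W_*\Big),\qquad\text{where }W_*=-\frac{\lambda_2\cos^2\frac\vartheta2+\lambda_1\sin^2\frac\vartheta2}{\gamma}.$$

*The third pair is attained by a function $\phi_*\in C^{2,1}(S^1)$.*

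*Proof.* The function $v=\phi''+4\phi$ satisfies $v''=\nu_a-\nu_b$. Hence $\phi\in C^{2,1}$, $\|\nu_b\|=\mu$, and $W=-\int q\,d(\nu_a+\nu_b)$. Assume $\mu>0$.

*The active sets are connected.* Let $I$ be a component of $S^1\setminus C_a$, of length $\ell$. The function $s=\phi+q$ is positive in $I$, and $s=s'=0$ at its ends. Since $q''''+4q''=0$, Wirtinger's inequality for $s'$ gives

$$\Big(\frac{4\pi^2}{\ell^2}-4\Big)\int_Is'^2\le\int_I(s''^2-4s'^2)=-\int_Is\,d\nu_b .$$

So $\ell\ge\pi$, and $\ell>\pi$ for a component that carries mass of $\nu_b$. There is therefore only one component. Thus $C_a$ is a point or a closed arc, and the same holds for $C_b$.

Let $I_1$ be the open arc leading from $C_a$ to $C_b$ in the direction of increasing $\theta$, and let $I_2$ be the other one. Denote their lengths by $\ell_1,\ell_2$. On these arcs $v$ is affine, with slopes $c_1$ and $-c_2$, and $\mu=c_1+c_2$.

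*A matrix identity.* Let $X(\theta)$ be the Hessian of $|x|^2\phi(\theta)$. In the frame $(e_\theta,e_\theta^\perp)$ its diagonal entries are $2\phi$ and $\phi''+2\phi$, and its off-diagonal entry is $\phi'$. Differentiation gives

$$X'=v'E,\qquad E(\theta)=e_\theta^\perp\otimes e_\theta^\perp .$$

On $C_a$ we have $X=-G/2+P_aE$, and on $C_b$ we have $X=G/2-P_bE$. Here $P_a,P_b\ge0$, and each of them vanishes if its active set is a nondegenerate arc. Integration over $I_j$ yields

$$G=P_aE(\theta_a)+P_bE(\theta_b)+c_j\int_{I_j}E\,d\theta,\qquad j=1,2,\tag{13}$$

with the same $\theta_a\in C_a$ and $\theta_b\in C_b$ for both $j$. Taking traces gives $c_1\ell_1=c_2\ell_2$, so $c_1,c_2>0$. For an arc $I$ of length $\ell$, the matrix $\int_IE$ has the eigenvalue $(\ell-\sin\ell)/2$ in the direction of the midpoint of $I$. Its other eigenvalue is $(\ell+\sin\ell)/2$.

*One active set is a point.* Rotate so that this point is $\theta=0$. The off-diagonal entries of $c_j\int_{I_j}E$ then have moduli $\frac12c_j\sin^2\ell_j$ and opposite signs. They are equal by (13), so $\ell_1=\ell_2=\pi$. Hence both active sets are points, $c_1=c_2$, and

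$$G=(P_a+P_b)E(0)+\tfrac\pi2c_1\,\mathrm{Id}.$$

It follows that $c_1=2\lambda_2/\pi$, and that $q=\lambda_2/4$ at both points. This gives the second pair.

*Both active sets are nondegenerate arcs.* Now $G=c_j\int_{I_j}E$. So $c_j\ell_j=\lambda_1+\lambda_2$ and $|\sin\ell_j|/\ell_j=\sin\vartheta/\vartheta$. One of the lengths, say $\ell_1$, is less than $\pi$. Then $\ell_1=\vartheta<\pi$, and the midpoint of $I_1$ is an eigendirection for $\lambda_2$.

If $\ell_2>\pi$, the midpoint of $I_2$ would be an eigendirection for $\lambda_1$, and $I_2$ would contain the midpoint of $I_1$. This is impossible. Hence $\ell_2=\vartheta$, the two arcs are opposite, and $c_j=1/\gamma$. The measures have atoms of size $1/\gamma$ at the four endpoints and no other mass. This gives the third pair.

*Existence.* Measure $\theta$ from an eigendirection for $\lambda_2$. By (12), $G=\gamma^{-1}\int_{-\vartheta/2}^{\vartheta/2}E$. So there is a continuous matrix function $X$ with

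$$X'=E/\gamma\ \text{ for }|\theta|<\tfrac\vartheta2,\qquad X=G/2\ \text{ on }[\tfrac\vartheta2,\pi-\tfrac\vartheta2],\qquad X(\theta+\pi)=-X(\theta).$$

It satisfies $-G/2\le X\le G/2$. Thus $\phi_*=\frac12e_\theta^\top Xe_\theta$ obeys $|\phi_*|\le q$. Since $X'e_\theta=0$, we have $\phi_*''+4\phi_*=\operatorname{tr}X$. This function is piecewise affine, and its kinks have the required positions, signs and sizes. □

The last two pairs coincide if $\lambda_1=\lambda_2$. Otherwise the third has the larger $\mu$ and the smaller $W$. We call $\omega$ a *threshold* for $G$ if $W_*<\omega<0$ and, in the case $\lambda_1>\lambda_2$, also $\omega<-2\lambda_2^2/\pi$.

Fix a smooth $\eta$ with integral $1$ that is positive on $(-1,1)$ and zero elsewhere. With $\eta_\tau(t)=\eta(t-\tau)$, define

$$W(\tau)=\iint\eta_\tau\big(\phi_{\theta\theta}^2-4\phi_\theta^2-3\phi_{tt}^2-2\phi_{t\theta}^2\big)+(\eta_\tau''-4\eta_\tau'+4\eta_\tau)\,\phi_t^2\ dt\,d\theta,\qquad\mu(\tau)=\int\eta_\tau\,dm_a .\tag{14}$$

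Both $W(\tau)$ and $W'(\tau)$ depend continuously on $\phi\in H^2_{loc}$.

**Lemma 5.2** (cf. [6]). *Every model solution satisfies $W'\ge0$. If $W'(\tau)=0$, then $\mu(\tau)\le2/\gamma$. If in addition $W(\tau)\le\omega$ for a threshold $\omega$, then $W(\tau)=W_*$ and $\mu(\tau)=2/\gamma$.*

*Proof.* Let $\langle\cdot\rangle$ denote integration over $S^1$. For smooth $\phi$, integration by parts gives

$$2\langle\phi_t\mathcal L\phi\rangle=\frac d{dt}\Big[\langle\phi_{\theta\theta}^2-4\phi_\theta^2-3\phi_{tt}^2-2\phi_{t\theta}^2\rangle+(\partial_t^2+4\partial_t+4)\langle\phi_t^2\rangle\Big]-8\langle\phi_{tt}^2+\phi_{t\theta}^2\rangle .$$

Apply this to mollifications of a model solution, and integrate against $\eta_\tau$. The left hand side tends to $2\int\eta_\tau\phi_t\,d(m_a-m_b)$. This is zero, because $\phi_t$ is continuous and vanishes where $|\phi|=q$. Therefore

$$W'(\tau)=8\iint\eta_\tau(\phi_{tt}^2+\phi_{t\theta}^2)\,dt\,d\theta .$$

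If $W'(\tau)=0$, then $\phi_t$ is a constant $b$ on the strip $|t-\tau|<1$. If $b=0$, Lemma 5.1 applies. If $b\ne0$, no bound is active in the strip. Then $\mu(\tau)=0$ and $\phi=bt+\phi_0(\theta)$ with $\phi_0''''+4\phi_0''=0$, whence $W(\tau)=8\pi b^2>0$. □

### 5.2 The growth of the multipliers

Consider a triple in $\mathcal D$, and let $V\Subset U$ be small discs about $x_0$. Proposition 3.2 applies with $p=\infty$. Its constants are uniform for small $\varepsilon>0$ and for all triples in a neighbourhood of the given one, since the same $\zeta$ and $\tilde y$ can be used in Lemma 2.2. On $V$ the gap is at least $c|x-x_0|^2+\varepsilon$. By (4) and (6), we have

$$\|u^\varepsilon\|_{L^\infty(V)}\le C,\qquad|m^\varepsilon|(B_{\sqrt\varepsilon}(x_0))\le C,\qquad|m^\varepsilon|\big(V\cap\{r\le|x-x_0|\le2r\}\big)\le C\quad(r>0).\tag{15}$$

Let $T$ be the second order Taylor polynomial of $(y_b+y_d-d_0)/2$ at $x_0$. For $\varepsilon\ge0$ put

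$$\phi^\varepsilon(t,\theta)=e^{-2t}(y^\varepsilon-T)(x_0+e^te_\theta),$$

and define $W_\varepsilon$ by (14). For $\varepsilon>0$ put $\mu_\varepsilon(\tau)=\int\eta_\tau(\log|x-x_0|)\,dm_a^\varepsilon$. We will use the intervals

$$J(\varepsilon,R)=[\tfrac12\log\varepsilon+R,\ -R].$$

**Lemma 5.3.** *Let a sequence of triples converge in $\mathcal D$. Let $\varepsilon_j>0$, $R_j\to\infty$ and $\tau_j\in J(\varepsilon_j,R_j)$. Then, along a subsequence, the values $(W_{\varepsilon_j},W'_{\varepsilon_j},\mu_{\varepsilon_j})(\tau_j)$ for the $j$-th triple converge to $(W,W',\mu)(0)$ for a model solution associated with the limiting matrix $G$.*

*Proof.* Denote the objects belonging to the $j$-th triple and to $\varepsilon_j$ by $x_j,T_j,y_j,u_j$. Put $r_j=e^{\tau_j}$ and

$$w_j(x)=r_j^{-2}(y_j-T_j)(x_j+r_jx).$$

We have $r_j\to0$ and $\varepsilon_j/r_j^2\to0$. So the rescaled bounds converge to $\pm q$ locally uniformly. By (15), the functions

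$$-\Delta w_j=(u_j-a_0y_j+\Delta T_j)(x_j+r_j\,\cdot)$$

are uniformly bounded on compact sets. Moreover, $\Delta^2w_j$ equals the rescaled multiplier plus a function of size $O(r_j^2)$. In the plane this rescaling preserves mass. Hence $\Delta^2w_j$ is bounded in measure on annuli, by (15).

It follows that $\Delta w_j$ is precompact in $L^1_{loc}(\mathbb R^2\setminus\{0\})$. Being bounded, it is also precompact in $L^4_{loc}$. So a subsequence of $w_j$ converges in $W^{2,4}_{loc}(\mathbb R^2\setminus\{0\})$, and hence in $C^1_{loc}$. Along a further subsequence, the rescaled lower and upper multipliers converge weakly*. Their limits are supported in the respective active sets of the limit function. That function is therefore a model solution, and the three quantities converge. □

**Lemma 5.4.** *For every triple in $\mathcal D$,*

$$\limsup_{\varepsilon\to0}\frac{m_a^\varepsilon(V)}{|\log\varepsilon|}\le\frac1\gamma .\tag{16}$$

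*Given a threshold $\omega$ for its matrix $G$, there are $R>0$ and a neighbourhood of the triple with the following property. Let a triple in this neighbourhood also have $\omega$ as a threshold, and let it satisfy $W_0(\tau_0)<\omega$ for some $\tau_0\le-R$. Then, with its own constant $\gamma$,*

$$\lim_{\varepsilon\to0}\frac{m_a^\varepsilon(V)}{|\log\varepsilon|}=\frac1\gamma .\tag{17}$$

*Proof.* Fix a triple, a threshold $\omega$ and $\delta>0$. There are $b>0$ and $R$ such that, for $\tau\in J(\varepsilon,R)$, the quantities $|W_\varepsilon(\tau)|$ and $\mu_\varepsilon(\tau)$ are bounded by a constant, and

$$W_\varepsilon'(\tau)<b\ \Longrightarrow\ \mu_\varepsilon(\tau)\le2/\gamma+\delta,\tag{18}$$

$$W_\varepsilon'(\tau)<b\ \text{ and }\ W_\varepsilon(\tau)\le\omega\ \Longrightarrow\ \mu_\varepsilon(\tau)\ge2/\gamma-\delta .\tag{19}$$

Indeed, otherwise Lemma 5.3, applied with $R_j\to\infty$ and $b_j\to0$, would contradict Lemma 5.2. In the same way, for every $\delta'>0$ there is $R'\ge R$ with $W_\varepsilon'\ge-\delta'$ on $J(\varepsilon,R')$.

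Integrating $W'_\varepsilon$ over $J(\varepsilon,R')$ gives

$$b\,\big|\{\tau\in J(\varepsilon,R'):W_\varepsilon'(\tau)\ge b\}\big|\le C+\delta'|\log\varepsilon| .$$

Since $\delta'$ is arbitrary, $W'_\varepsilon<b$ holds on $J(\varepsilon,R)$ outside a set of measure $o(|\log\varepsilon|)$. By (15) and Fubini's theorem,

$$m_a^\varepsilon(V)=\int_{J(\varepsilon,R)}\mu_\varepsilon(\tau)\,d\tau+O(1).$$

The interval has length $\frac12|\log\varepsilon|-2R$. Thus (18) proves (16).

Lemmas 5.2 and 5.3 also provide a number $R$ and a neighbourhood of the triple in which

$$\tau\in J(\varepsilon,R),\quad W_\varepsilon(\tau)=\omega\quad\Longrightarrow\quad W_\varepsilon'(\tau)>0 .\tag{20}$$

Take a triple in this neighbourhood as in the statement. Since $y^\varepsilon\to y^0$ in $H^2_{loc}$, we have $W_\varepsilon(\tau_0)<\omega$ for small $\varepsilon$. By (20), $W_\varepsilon$ cannot reach $\omega$ as $\tau$ decreases from $\tau_0$ within $J(\varepsilon,R)$. Hence (19), applied to this triple, gives the lower bound in (17). □

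**Lemma 5.5.** *The control $u^0\in L^2(\Omega)$ depends continuously on the triple in $\mathcal D$.*

*Proof.* Consider a convergent sequence of triples, with touching points $x_j\to x_0$, gaps $g_j$ and mean bounds $\bar\psi_j$. Weak limits of the optimal controls are feasible for the limiting triple. It therefore suffices to approximate $y^0$, in the norm $\|A\cdot\|$, by states that are feasible for the $j$-th triple.

Let $0<\delta<1$. On a fixed small disc and for large $j$, we have $D^2g_j(x_j+\cdot)\ge(1-\delta)D^2g(x_0+\cdot)$. Hence $g_j(x_j+\cdot)\ge(1-\delta)g(x_0+\cdot)$ there. Take a cutoff $\zeta$ supported sufficiently close to $x_0$ and equal to $1$ near $x_0$. With $\hat y$ from Lemma 2.2, put

$$v_j=\zeta\big[\bar\psi_j+(1-\delta)(y^0-\bar\psi)(\cdot-x_j+x_0)\big]+(1-\zeta)\big[(1-\delta)y^0+\delta\hat y\big].$$

For large $j$, each bracket is feasible on the support of its factor. So $v_j$ is feasible. Finally, $v_j\to y^0$ in the norm $\|A\cdot\|$ as first $j\to\infty$ and then $\delta\to0$. □

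**Lemma 5.6.** *For every $x_0\in\Omega$ and every positive definite $G$, there is a triple in $\mathcal D$ with this point and this matrix such that $W_0(\tau)\to W_*$ as $\tau\to-\infty$.*

*Proof.* We may take $x_0=0$. Put $Y(x)=|x|^2\phi_*(\theta)$ and $v=-\Delta Y$. The function $v$ is bounded and locally Lipschitz away from $0$. There $-\Delta v$ is a measure $m_*$, which is nonnegative on $\{Y=-q\}$, nonpositive on $\{Y=q\}$, and zero elsewhere.

Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ near $0$. Define

$$u_1=S(2\nabla\chi\cdot\nabla v+v\Delta\chi-a_0\chi v),\qquad u=\chi v+u_1,\qquad y=Su .$$

Then $\int u\,Az=\int\chi z\,dm_*$ for all $z\in D$ that vanish near $0$. Furthermore,

$$A(y-\chi Y)=u_1+2\nabla\chi\cdot\nabla Y+Y\Delta\chi-a_0\chi Y$$

is Hölder continuous. By Schauder's theorem, and because $Y$ is $C^2$ away from $0$, we get $y-Y\in C^2(\Omega)$.

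Take $\xi\in C_c^\infty(\Omega)$ with $0\le\xi\le1$ and $\xi=1$ on $\operatorname{supp}\chi$, and let $K>\max|y|$. Put

$$\psi_a=\xi(y-Y-q)-(1-\xi)K,\qquad\psi_b=\xi(y-Y+q)+(1-\xi)K .$$

These bounds are of class $C^2$, enclose $y$, and touch only at $0$. For any $d_0>\max(\psi_b-\psi_a)$, the triple

$$(y_a,y_b,y_d)=(\psi_a-1,\ \psi_b,\ \psi_a+d_0)$$

belongs to $\mathcal D$, has the matrix $G$, and satisfies $\psi_a^0=\psi_a$ and $\psi_b^0=\psi_b$.

We claim that $y^0=y$. Let $y+z\in D$ be feasible, so that $|z|\le C|x|^2$. Let $\zeta_r$ be a standard cutoff that equals $1$ on $B_r(0)$ and is supported in $B_{2r}(0)$. Then

$$\|\zeta_rz\|_{H^2}\le C\big(\|D^2z\|_{L^2(B_{2r})}+r^{-2}\|z\|_{L^2(B_{2r})}\big)\to0 .$$

Therefore

$$\int u\,Az=\lim_{r\to0}\int(1-\zeta_r)\chi z\,dm_*\ge0,$$

which proves the claim.

Finally, $T$ is the Taylor polynomial of the $C^2$ function $y-Y$. Hence $\phi^0(\cdot+\tau,\cdot)\to\phi_*$ in $C^2_{loc}$ as $\tau\to-\infty$. □

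**Theorem 5.7** (Sharp rate in the plane). *Let $N=2$, $A=-\Delta+a_0$ with constant $a_0\ge0$, and $u_d=0$. Let $\gamma$ be given by (12).*

*(i) Every triple in $\mathcal D$ satisfies $\limsup_{\kappa\to0}\kappa\log(d_\kappa-d_0)\le-\gamma$, where $\log0=-\infty$.*

*(ii) For every $x_0\in\Omega$ and every positive definite $G$, there is a triple in $\mathcal D$ with this point and this matrix such that*

$$d_\kappa>d_0\ \text{ for all }\kappa>0,\qquad\lim_{\kappa\to0}\kappa\log(d_\kappa-d_0)=-\gamma .\tag{21}$$

*(iii) If $\lambda_1>\lambda_2$, this triple can be chosen so that (21) holds on a whole $C^2$-neighbourhood of it, each triple having its own $d_0$ and $\gamma$. In particular, (21) holds for some $C^\infty$ data.*

*Proof.* Suppose that $\varepsilon=\varepsilon_\kappa$ is positive and small. On $V$, the measures $m_{y_a}$ and $m_{\overline d}$ in (3) vanish, so $m_{\underline d}=\kappa m_a^\varepsilon$ there. With (4), the normalization in (3) becomes

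$$1/\kappa=m_a^\varepsilon(V)+O(1).\tag{22}$$

Since $\varepsilon_\kappa\to0$, (i) follows from (16).

Take the triple of Lemma 5.6, a threshold $\omega$, and $R$ from Lemma 5.4. Choose $\tau_0\le-R$ with $W_0(\tau_0)<\omega$. Then (17) holds. By Lemma 5.5, the inequality $W_0(\tau_0)<\omega$ persists for nearby triples. If $\lambda_1>\lambda_2$, then $\omega$ also remains a threshold. So in this case (17) holds on a neighbourhood.

It remains to show that (17) implies (21). Suppose that $u^0$ had multipliers $m_a,m_b$. Then (2) would give

$$0\le\|u^0-u^\varepsilon\|^2=\int(y^0-y^\varepsilon)\,d(m-m^\varepsilon)\le\varepsilon(\|m_a\|+\|m_b\|)-\varepsilon\,m_a^\varepsilon(V).$$

Here we used that $y^0-y^\varepsilon\ge\varepsilon$ on $V\cap\operatorname{supp}m_a^\varepsilon$. So $m_a^\varepsilon(V)$ would be bounded, contrary to (17). By Lemma 2.3, $\varepsilon_\kappa>0$ for all $\kappa$. Now (17) and (22) give the limit in (21). □

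**Example 5.8.** In [13, Example 5.5] the domain is the unit square, $y_d=0$, and $y_b=20|x-x_0|^2-0.15$. Here $G=40\,\mathrm{Id}$ and $\gamma=\pi/80$. For the value $\kappa=10^{-3}$ used there, $e^{-\gamma/\kappa}$ is about $10^{-17}$. Theorem 5.7 is asymptotic and does not decide whether this particular example is exact. It does indicate why a dependence on $\kappa$ is hard to see in such a computation.

## Conclusions and Outlook

For continuous bounds that touch in the interior and are of class $W^{2,p}$ there, the integrability of $1/g$ to the power $p/(p-2)$ is the exact constraint qualification for desired controls in $L^p$. It also decides whether the regularization of an $L^\infty$-functional with an infeasible target is exact for all such controls. In the plane, the multipliers near a nondegenerate touching point can carry a fixed mass on every dyadic scale. The largest possible value of this mass determines the constant in the exponential law.

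We have not treated bounds that touch on $\Gamma$, boundary controls as in [9], or additional control constraints. It also remains open whether $\kappa\log(d_\kappa-d_0)$ has a limit for every triple in $\mathcal D$.
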